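# The price of a normal report: A sharp cube-root law for preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laboratories often reduce their data to an estimate and a standard error, and later analysts treat the estimate as normal with that standard error. We determine what it costs to make this treatment correct for a whole database at once. Each of $r$ laboratories has $m$ bounded observations from its own unknown distribution. It estimates an analytic function of their mean, with asymptotic variance $\sigma^2/m$ and $\sigma^2$ bounded away from zero. For $\log m\ll\log r\ll m$, we construct a randomized preprocessor whose $r$ reports jointly approach the normal means model in total variation. It reports the variance
$$\frac1m\Big\{\sigma^2+\Big(\frac{3\kappa^2\log r}{2m}\Big)^{1/3}+o_P\Big(\Big(\frac{\log r}{m}\Big)^{1/3}\Big)\Big\},$$
where $\kappa$ is the asymptotic covariance between the usual estimates of the estimand and of $\sigma^2$. For a mean, $\kappa$ is the third central moment. At every interior distribution with $\kappa\ne0$, no preprocessor can improve the exponent or the constant, even if it knows a one-parameter exponential family containing the truth. When such a distribution exists, normality of the whole database is compatible with first-order efficiency if and only if $\log r=o(m)$.

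**Keywords:** comparison of experiments; distributed preprocessing; multiphase inference; normal means model; nuisance parameters; second-order efficiency

## 1. Can an estimate and a standard error be taken at their word?

### 1.1. The problem

Blocker and Meng (2013) study inference divided between preprocessors, who see the raw data, and downstream analysts, who know the scientific question. Their Section 3.3 warns about the most common interface between the two, a point estimate with a standard error. The normal approximation behind it may be good for every experiment and still fail when many experiments are combined. Their Section 4.2 asks for better ways of passing information, for principles that remove infinite-dimensional nuisance parameters, and for bounds on the resulting loss. It also notes that a richer summary puts a heavier burden on the analyst.

We keep the interface and give the whole burden to the preprocessor. She must release an estimate $T$ of her estimand $X$, together with a standard error $S/\sqrt m$, such that
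$$T\mid S\ \sim\ N(X,S^2/m).\tag{1.1}$$
She knows neither her error distribution nor the scientific model. The error in (1.1) must be so small that it cannot be detected even from all $r$ reports together.

The question is how large $S^2$ must then be. For analytic functions of bounded means, and for $\log m\ll\log r\ll m$, the answer to second order is
$$\sigma^2+\Big(\frac{3\kappa^2\log r}{2m}\Big)^{1/3}.\tag{1.2}$$
The first term is the classical information bound. The second is the price of not knowing the downstream analysis while promising (1.1). Theorem 1 shows that this price is unavoidable at each interior distribution with $\kappa\neq0$. Theorem 2 attains it with a single rule, and Theorem 3 gives the consequence for a database.

### 1.2. Practical motivation

Suppose $r$ laboratories estimate a common mean and an analyst weights their sample means by inverse sample variances. If the observations have third central moment $\kappa$, a standard expansion gives a bias of about $-\kappa/(m\sigma^2)$. The standard error of the combination is $\sigma/\sqrt{rm}$. The analyst's interval therefore starts to fail when $r$ is comparable to $m$, in the manner described by Neyman and Scott (1948).

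This particular bias is easy to correct. A repository, however, will also be used for deconvolution, multiple testing, shrinkage and analyses that nobody has yet planned. Each is sensitive to a different departure from (1.1). A guarantee in total variation covers them all.

### 1.3. Related work

Our criterion is a one-sided comparison of experiments in the sense of Le Cam (1964), except that the preprocessor may choose the target variance from her data. Classical comparisons with a normal experiment of matching variance have errors that decay polynomially; see Carter (2002) and Ouimet (2020). Such bounds cover polynomially many laboratories.

The closest construction we know is that of Lou, Bresler and Pananjady (2024). They use signed kernels to turn one observation from certain known location families into a nearly normal observation. Their error is exponentially small in the target variance, so high accuracy requires a large variance. In our setting the source distribution is unknown, the variance ratio tends to one, and its optimal second term is identified. A link between analyticity and exponentially accurate simulation appears in Nacu and Peres (2005).

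Other work keeps the usual summaries and studies a particular downstream method. Fan, Hall and Yao (2007) show that simultaneous $t$-tests can be calibrated by the normal law when $\log r=o(m^{1/3})$, and by the bootstrap when $\log r=o(m^{1/2})$. Chen, Deb and Ignatiadis (2026) study the effect of the normal approximation on nonparametric empirical Bayes. We assume bounded observations, which is stronger than the moment conditions of Fan, Hall and Yao, and we control the entire law of the reports.

Several of our tools are borrowed. These are the Poisson product estimator of an exponential (see Beskos et al. (2006)), the reproducing formula of Bargmann (1961), and Laplace's method with a complex phase (see Sjöstrand (1982)). We also use the principle that matching many moments gives exponential accuracy after Gaussian smoothing, as in Wu and Verdú (2010).

## 2. Concepts for normal reports

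### 2.1. A model for one laboratory

A laboratory observes independent $Y_1,\dots,Y_m\in\mathbb R^d$ with law $P$ and mean $\mu$. Its estimand is $X=f(\mu)$, where $f$ is a known real-analytic function on a neighborhood of a compact set $D$. This is the analytic case of the smooth function model of Bhattacharya and Ghosh (1978). The coordinates of $Y$ may be any bounded features of the raw data. The model thus includes means, log fold changes, log odds ratios, correlations and regression coefficients, with $D$ chosen to avoid their singularities.

Put
$$\varphi=\nabla f(\mu)\cdot(Y-\mu),\qquad \sigma^2=E\varphi^2,\qquad g=E\{\varphi\,(Y-\mu)\},$$
$$\kappa=E\varphi^3+2g^\top\nabla^2f(\mu)\,g.\tag{2.1}$$
Fix $\sigma_0>0$. Let $\mathcal P$ contain all laws with $|Y|\le1$, $\mu\in D$ and $\sigma^2\ge\sigma_0^2$. Call $P\in\mathcal P$ *interior* if $\mu$ is interior to $D$ and $\sigma^2>\sigma_0^2$. Everything about $P$ other than $X$ is nuisance.

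The least favorable family through $P$ is
$$dP_\theta=e^{\theta\varphi-\psi(\theta)}\,dP,\tag{2.2}$$
where $\varphi$ is computed at $P$ and $\psi$ normalizes. Differentiation shows that $\kappa$ is the derivative of $\sigma^2(P_\theta)$ at zero. Equivalently, it is the covariance of the influence functions of $X$ and $\sigma^2$.

### 2.2. Defining normal reports

A *rule* is a possibly randomized map from $(Y_1,\dots,Y_m)$ to a report $(T,S)\in\mathbb R\times(0,\infty)$.

**Definition.** Let $\mathcal L_P$ be the law of $(T,S)$. Let $\mathcal L_P^\circ$ be the law of $(X+SZ/\sqrt m,\,S)$, where $Z$ is an independent standard normal. The *defect* and the *Hellinger defect* of the rule are
$$\Delta(P)=\mathrm{TV}(\mathcal L_P,\mathcal L_P^\circ),\qquad H^2(P)=\int\Big(\sqrt{d\mathcal L_P}-\sqrt{d\mathcal L^\circ_P}\Big)^2 .$$

We have $H^2\le2\Delta$. Our lower bound assumes only that $H^2$ is small, while our construction makes $\Delta$ small. Also, if $\mathcal L_P$ is within $\delta$ in total variation of any law satisfying (1.1), then $\Delta(P)\le2\delta$.

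## 3. The cube-root law

Throughout, $c$ and $C$ denote small and large positive constants that may change from line to line. For complex vectors, $z\cdot w=\sum z_jw_j$ and $|z|$ is the Hermitian norm.

### 3.1. What no preprocessor can avoid

**Theorem 1.** *Let $P$ be interior with $\kappa\ne0$, and let $0<\eta<1$. There are $c,C>0$, depending only on $P,f,\eta$, with the following property. Suppose $m\ge2$ and $C\log m\le L\le cm$, and put*
$$\omega=\Big(\frac{3\kappa^2L}{2m}\Big)^{1/3}.$$
*If a rule has $H^2(P_\theta)\le e^{-L}$ for all $|\theta|\le5\omega/|\kappa|$, then under $P$*
$$\Pr\{S^2\le\sigma^2+(1-\eta)\omega\}\le e^{-(\eta/68)^2L}.$$

The proof applies an information inequality on the event that a small variance is reported. As $\theta$ moves toward harder problems, this event must become rare. The inequality limits how quickly that can happen.

*Proof.* Reversing the sign of $\theta$ if necessary, we may treat $\kappa$ as positive. Put $s^2=\sigma^2+(1-\eta)\omega$ and
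$$\theta_j=j/\sqrt m,\qquad q_j=\Pr\nolimits_{\theta_j}(S^2\le s^2),\qquad \ell_j=\log q_j\le0 .$$
Write $X(\theta)=X(P_\theta)$. Call the integer $j$ *live* if $|\theta_j|\le4\omega/\kappa$ and $\ell_j\ge-(1-\eta/4)L$. By the choice of $c$ and $C$, we may assume that $\omega$ is small and that $L$ and $\omega\sqrt m$ are large.

*Step 1: a second-difference inequality.* Let $j$ be live. For fixed $p$, the likelihood ratio between the samples at adjacent grid points has a bounded $p$th moment. Hölder's inequality with $p=16/\eta$ gives $q_j\le Cq_{j\pm1}^{1-\eta/16}$. Hence $q_{j\pm1}\ge e^{-(1-\eta/8)L}$.

On the event $S^2\le s^2$, add independent $N(0,(s^2-S^2)/m)$ noise to $T$. Let $Q_j$ be the resulting sub-probability law under $\theta_j$. The same operation turns $\mathcal L^\circ_{P_{\theta_j}}$ into $q_jN(X(\theta_j),s^2/m)$. By data processing, the square-root densities of these two measures are within $e^{-L/2}$ in $L^2$. The same holds at $j\pm1$. Define
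$$A_j=m\{\psi(\theta_{j+1})+\psi(\theta_{j-1})-2\psi(\theta_j)\},\qquad B_j=\frac{m\{X(\theta_{j+1})-X(\theta_{j-1})\}^2}{4s^2}.$$

The geometric mean of the sample densities at $\theta_{j-1}$ and $\theta_{j+1}$ is $e^{-A_j/2}$ times the density at $\theta_j$. Hellinger affinity cannot decrease under marginalization, and the two normal laws have affinity $e^{-B_j/2}$. Therefore
$$q_je^{-A_j/2}\le\int\sqrt{dQ_{j-1}\,dQ_{j+1}}\le\sqrt{q_{j-1}q_{j+1}}\,\big\{e^{-B_j/2}+2e^{-\eta L/16}\big\}.$$
Since $B_j$ is bounded, taking logarithms gives
$$\ell_{j+1}+\ell_{j-1}-2\ell_j\ge \frac{X'(\theta_j)^2}{s^2}-\psi''(\theta_j)-O\big(m^{-1}+e^{-\eta L/16}\big).$$

Now $\psi''(\theta)=\sigma^2+\theta E\varphi^3+O(\theta^2)$ and $X'(\theta)=\sigma^2+\theta(E\varphi^3+g^\top\nabla^2f\,g)+O(\theta^2)$. By (2.1), $X'^2/\psi''=\sigma^2+\kappa\theta+O(\theta^2)$. Thus $X'(\theta_j)^2/s^2-\psi''(\theta_j)=\kappa\theta_j-(1-\eta)\omega+O(\omega^2)$. For suitable $c,C$, every live $j$ therefore satisfies
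$$\ell_{j+1}+\ell_{j-1}-2\ell_j\ge\kappa\theta_j-(1-\eta/2)\omega.\tag{3.1}$$

*Step 2: summing the inequality.* The right side of (3.1) is exactly the second difference on our grid of
$$\Pi(\theta)=m\{\kappa\theta^3/6-(1-\eta/2)\omega\theta^2/2\}.$$
Since $m\omega^3/\kappa^2=3L/2$,
$$\min_{\theta\ge0}\Pi(\theta)=-(1-\eta/2)^3L\ge-(1-\eta/2)L.\tag{3.2}$$

Let $\zeta=\eta/68$, and suppose for a contradiction that $\ell_0\ge-\zeta^2L$. Then $0$ is live. Put $\delta=\ell_1-\ell_0-\Pi(\theta_1)$. The sequence $\ell_j-\Pi(\theta_j)$ is convex at live indices. Hence
$$\ell_j\ge-\zeta^2L+\delta j+\Pi(\theta_j)\tag{3.3}$$
whenever all indices from $0$ up to, but excluding, $j$ are live.

We first bound $\delta$ from below. Suppose $\delta<0$, and let $j_0=\lfloor\zeta\omega\sqrt m/\kappa\rfloor$. For $-j_0\le j\le0$ we have $\Pi(\theta_j)\ge-\zeta^2L$, so (3.3) shows inductively that all these indices are live. From $\ell_{-j_0}\le0$ we get $|\delta|j_0\le2\zeta^2L$. Whatever the sign of $\delta$, it follows that $\delta j\ge-16\zeta L$ for $0\le j\le4\omega\sqrt m/\kappa$.

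On that range, (3.3) becomes $\ell_j\ge-\eta L/4+\Pi(\theta_j)$. By (3.2) and induction, every index in the range is live. At the last one, $\Pi(\theta_j)\ge3L$, so $\ell_j>0$. This is impossible. ∎

The theorem is pointwise, so a rule cannot escape it even at one favored distribution. It also uses only the family (2.2). For example, it applies to a laboratory that knows its observations are Bernoulli.

### 3.2. Two tools

Our construction has two parts. We first estimate the Fourier transform of the desired report almost without bias. We then draw noise whose transform nearly equals that estimate.

The estimate need not be the transform of a probability law. For instance, the exponential of a cubic polynomial never is (Marcinkiewicz (1939)). The first lemma shows that this obstruction is invisible up to a high order.

**Lemma 1.** *Fix $d$ and $K\ge1$. There are $c,\lambda_0>0$ with the following property. Let $\Psi$ be holomorphic on the unit ball of $\mathbb C^d$ and real at real points, with $|\Psi|\le K$, $\Psi(0)=0$ and $\nabla^2\Psi(0)\ge I/K$. For each $\lambda\ge\lambda_0$ there is a random vector $W\in\mathbb R^d$, with $|W|\le1/c$, such that*
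$$\big|Ee^{\lambda z\cdot W}-e^{\lambda\Psi(z)}\big|\le(|z|/c)^{c\lambda}\qquad(|z|\le c).$$
*Its law can be chosen measurably in $\Psi$.*

*Proof.* It suffices to find a uniformly bounded $W$ for which the two functions have the same Taylor coefficients through degree $N=\lfloor c_1\lambda\rfloor$, for some $c_1>0$. Their difference is at most $e^{C\lambda}$ on the unit ball, so the Schwarz lemma then bounds it by $e^{C\lambda}|z|^{N+1}$.

After an affine change of $W$, we may assume that $\Psi(z)=z\cdot z/2+\Psi_3(z)$, where $\Psi_3$ vanishes to third order. By Cauchy's estimates, we can fix $\rho>0$ such that, for $t\le\rho$, the suprema on $|z|\le t$ of the homogeneous parts of $\Psi_3$ sum to at most $t^2/100$.

*Step 1: a signed density.* Let $Q$ be the Taylor polynomial of $e^{\lambda\Psi_3}$ of degree $N_0=\lfloor\lambda\rho^2/8\rfloor$. Majorization gives $|Q(z)|\le e^{\lambda|z|^2/100}$ for $|z|\le\rho$. For $|z|\ge\rho$ it gives $|Q(z)|\le(|z|/\rho)^{N_0}e^{\lambda\rho^2/100}$. On $|z|\le\rho/2$, the Taylor remainder is at most $2^{-N_0-1}e^{\lambda\rho^2/100}$. Consequently
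$$|Q(z)|\le e^{\lambda|z|^2/8}\ \text{ on }\mathbb C^d,\qquad Q=e^{\lambda\Psi_3}\{1+O(e^{-c\lambda})\}\ \text{ on }|z|\le\rho/2.\tag{3.4}$$

Let $k$ be $Q(-\nabla/\lambda)$ applied to the $N(0,I/\lambda)$ density. Then $k$ is real and $\int e^{\lambda z\cdot x}k(x)\,dx=Q(z)e^{\lambda z\cdot z/2}$. So $k$ has the required moments through degree $N_0$. Fourier inversion and a contour shift give, for every real $a$,
$$k(x)=\Big(\frac{\lambda}{2\pi}\Big)^d\int_{\mathbb R^d} Q(z)\,e^{\lambda(z\cdot z/2-z\cdot x)}\,du,\qquad z=a+iu.\tag{3.5}$$
Taking $a=x$ and using (3.4), we obtain
$$|k(x)|\le C\lambda^{d/2}e^{-3\lambda|x|^2/8}.\tag{3.6}$$

*Step 2: positivity near the origin.* Choose $\rho_2\le\rho/4$ such that $\|\nabla^2\Psi-I\|\le1/2$ on $|z|\le2\rho_2$. Put $\rho_1=\rho_2/10$. For $|x|\le\rho_1$, take $a$ in (3.5) to be the real solution of $\nabla\Psi(a)=x$ near zero. Then $|a|\le2|x|$ and $\Psi(a)-a\cdot x\ge-|x|^2$.

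For $|u|\le\rho_2$, the real part of $\Psi(a+iu)-\Psi(a)-iu\cdot x$ is at most $-|u|^2/4$. Rescale $u$ by $\sqrt\lambda$ and use dominated convergence. Uniformly, this part of (3.5) equals
$$\{1+o(1)\}\,(\lambda/2\pi)^{d/2}\{\det\nabla^2\Psi(a)\}^{-1/2}e^{\lambda\{\Psi(a)-a\cdot x\}}.$$
By (3.4), the remaining part is $O(e^{-30\lambda\rho_1^2})$. Hence, for large $\lambda$,
$$k(x)\ge e^{-\lambda|x|^2}\qquad(|x|\le\rho_1).\tag{3.7}$$

*Step 3: a probability density with the same moments.* Let $p\not\equiv0$ be a polynomial of degree at most $N$ that is nonnegative on $B=\{|x|\le\rho_1\}$. Normalize its maximum on $B/4$ to one. Markov's inequality for derivatives of polynomials gives $\int_{B/4}p\ge cN^{-2d}$.

Take $c_1=\rho_1^2/24$, so that $N\le N_0$. Chebyshev's extremal inequality, applied on lines through the origin, gives $|p(x)|\le(8|x|/\rho_1)^N\le e^{\lambda|x|^2/8}$ outside $B$. By (3.6) and (3.7), for large $\lambda$,
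$$\int pk\ \ge\ cN^{-2d}e^{-\lambda\rho_1^2/16}-Ce^{-\lambda\rho_1^2/8}\ >\ 0 .$$

Since $\int k=1$, the supporting hyperplane theorem now places the moments of $k$ of degrees $1,\dots,N$ in the interior of the moment space of probability laws on $B$. The mean map of a full minimal exponential family with bounded sufficient statistics is a homeomorphism onto the interior of its convex support (Brown (1986), Theorem 3.6). So exactly one density on $B$ has these moments and has a polynomial of degree at most $N$ as its logarithm. It depends continuously on the moments. Let $W$ have this density. ∎

For the second tool, let $h(y)\in\mathbb R^{d'}$ list the entries of $y$ and $yy^\top$, scaled so that its range has diameter at most $1/2$. Write $\nu=Eh(Y)$ and $\Gamma=\operatorname{Cov}h(Y)$. Then $(X,\sigma^2)=F(\nu)$ for a known map $F=(F_1,F_2)$. This map is bounded and holomorphic on a fixed complex neighborhood of the possible values of $\nu$. By Section 2.1,
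$$\nabla F_1^\top\Gamma\,\nabla F_1=\sigma^2,\qquad\nabla F_1^\top\Gamma\,\nabla F_2=\kappa.\tag{3.8}$$
From here through Section 3.4, all constants are uniform over $\mathcal P$.

**Lemma 2.** *Let $\tilde\nu$ be a fixed point in the convex hull of the range of $h$, with $|\tilde\nu-\nu|\le\gamma\le c$, and let $n\ge C$. From $\tilde\nu$ and a sample of size $\operatorname{Poisson}(n)$, one can compute an event $\mathcal G$ and, on that event, a function $\Lambda(a,\beta)$. This function is holomorphic and bounded by $C$ on $\{|(a,\beta)|\le c\}\subset\mathbb C^2$, real at real points, and zero at the origin. It has the following properties.*

*(a) On this ball, $\big|E[e^{n\Lambda(a,\beta)};\mathcal G]-e^{n(aX+\beta\sigma^2)}\big|\le Ce^{-cn}$.*

*(b) For $0<t\le1$, with probability at least $1-Ce^{-cnt^2}$, the event $\mathcal G$ occurs and the derivatives at the origin satisfy*
$$(\Lambda_a,\Lambda_\beta,\Lambda_{aa},\Lambda_{a\beta})=(X,\sigma^2,-\sigma^2,-\kappa)+O(t+\gamma^2+1/n).$$

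*Proof.* Let $N$ be the sample size, and put
$$y_j=h(Y_j)-\tilde\nu,\qquad\hat\nu=\tilde\nu+\frac1n\sum_{j\le N}y_j,\qquad\hat\Gamma=\frac1n\sum_{j\le N}y_jy_j^\top .$$
We choose small constants in the order $\rho\gg\rho_1\gg c$. Let $\mathcal G=\{N\le2n,\ |\hat\nu-\tilde\nu|\le\rho_1\}$, and put $p_k=\Pr\{\operatorname{Gamma}(k+d')\le n\rho^2\}$. For $z=(a,\beta)$ define
$$\mathcal H(z)=\frac1{p_0}\Big(\frac n\pi\Big)^{d'}\int_{w\in\mathbb C^{d'},\,|w|\le\rho}e^{nz\cdot F(\tilde\nu+w)-n|w|^2}\prod_{j\le N}(1+\bar w\cdot y_j)\,dw .$$
Circular symmetry gives $\mathcal H(0)=1$. Conjugation shows that $\mathcal H$ is real at real $z$.

*Step 1: the expectation.* The product has mean $e^{n\bar w\cdot(\nu-\tilde\nu)}$. Expand $e^{nz\cdot F(\tilde\nu+w)}=\sum_kG_k(w)$ in homogeneous polynomials. Orthogonality of monomials and radial integration give
$$p_0\,E\mathcal H(z)=\sum_kp_kG_k(\nu-\tilde\nu).$$
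We have $1-p_k\le2^{k+d'}e^{-n\rho^2/2}$ and $|G_k(\nu-\tilde\nu)|\le e^{Cn|z|}(\gamma/\rho)^k$. Hence $E\mathcal H(z)=e^{nz\cdot F(\nu)}+O(e^{-cn})$.

The squared modulus of the product has mean at most $e^{n(2\gamma|w|+|w|^2/4)}$. Minkowski's inequality therefore gives $E|\mathcal H(z)|^2\le Ce^{Cn(|z|+\gamma^2)}$. Bernstein's inequality for compound Poisson sums gives $\Pr(\mathcal G^c)\le Ce^{-n\rho_1^2/C}$. By Cauchy–Schwarz, restricting the expectation to $\mathcal G$ changes it by $O(e^{-cn})$.

*Step 2: the logarithm.* Work on $\mathcal G$. Write $w=x'+ix''$ and $v=x'-ix''$, so that $v=\bar w$ for real $x=(x',x'')$. The integrand of $\mathcal H$ is $e^{n\Phi(x)}$, where
$$\Phi=z\cdot F(\tilde\nu+w)-w\cdot v+\ell(v),\qquad\ell(v)=\frac1n\sum_{j\le N}\log(1+v\cdot y_j).$$
The function $\Phi$ is holomorphic and bounded for complex $x$ near zero.

At $z=0$, its quadratic part is $-x\cdot x-v^\top\hat\Gamma v/2$, and $\|\hat\Gamma\|\le1/2$. So, for small $\rho$ and $|z|$,
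$$\operatorname{Re}\,u^\top\nabla^2\Phi(x)\,u\le-|u|^2\qquad(u\text{ real},\ |x|\le2\rho).$$
Also $\nabla\Phi(0)=O(|z|+\rho_1)$. Thus $\Phi$ has a nondegenerate critical point $x_*(z)=O(|z|+\rho_1)$, holomorphic in $z$. Let $\Phi_*(z)$ be the critical value. We may assume $|\Phi_*|\le\rho^2/6$.

Translate the real ball of integration by $x_*$. By Stokes' theorem, this changes the integral by $O(e^{-n\rho^2/3})$. On the translated ball, $\operatorname{Re}\{\Phi(x_*+u)-\Phi_*\}\le-|u|^2/2$. Rescaling by $\sqrt n$ gives, uniformly,
$$\mathcal H(z)e^{-n\Phi_*(z)}=\det\{-\nabla^2\Phi(x_*)/2\}^{-1/2}+o(1).$$
The left side is therefore bounded away from zero and infinity. It equals one at $z=0$, where the critical point is $v=0$, $w=\hat\nu-\tilde\nu$. By the Borel–Carathéodory inequality, its logarithm is bounded on a smaller ball. Hence $\mathcal H=e^{n\Lambda}$ with $\Lambda=\Phi_*+O(1/n)$, and (a) follows from Step 1.

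*Step 3: the derivatives.* Let $F'$ be the Jacobian of $F$. The critical equations are $v=F'(\tilde\nu+w)^\top z$ and $w=\nabla\ell(v)$. Moreover $\nabla\Phi_*(z)=F(\tilde\nu+w)$. It follows that
$$\nabla\Phi_*(0)=F(\hat\nu),\qquad\nabla^2\Phi_*(0)=-F'(\hat\nu)\,\hat\Gamma\,F'(\hat\nu)^\top .$$
Since $E\hat\nu=\nu$ and $E\hat\Gamma=\Gamma+O(\gamma^2)$, part (b) follows from Bernstein's inequality and (3.8). ∎

### 3.3. A first normal report

We call $Ee^{nz\cdot W}$, for purely imaginary $z$, the *transform* of $W$. We will use the following consequence of Plancherel's theorem and Cauchy–Schwarz.

**(F)** Suppose two sub-probability laws on $\mathbb R$ or $\mathbb R^2$ have transforms within $\delta$ in $L^2$, and each has mass at most $\delta$ outside a fixed bounded set. Then they are within $Cn\delta$ in total variation.

The next result has the right exponent but not the right constant. We need it inside the sharp construction.

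**Proposition 1.** *In the setting of Lemma 2, suppose $n\gamma^3\ge C$. Suppose also that we are given $s^2\in[\sigma^2+\gamma,\sigma^2+3\gamma]$. Then one can generate $T$ whose law is within $n^Ce^{-cn\gamma^3}$ of $N(X,s^2/n)$ in total variation.*

*Proof.* Write $\Lambda(a)=\Lambda(a,0)$. Let $\mathcal G'$ be the part of $\mathcal G$ on which $2\gamma/3\le s^2+\Lambda''(0)\le4\gamma$. By Lemma 2(b), its complement has probability at most $Ce^{-cn\gamma^2}$. On $\mathcal G'$, apply Lemma 1 with $\lambda=n\gamma^3$ to
$$\Psi(A)=\gamma^{-3}\big\{\Lambda(\gamma A)-\gamma A\Lambda'(0)+(s^2-\gamma/3)\gamma^2A^2/2\big\}.$$
Set $T=\Lambda'(0)+\gamma^2W+(\gamma/3n)^{1/2}Z$, with $Z$ an independent standard normal. Off $\mathcal G'$, keep only the last term.

For imaginary $a$ with $|a|\le c'\gamma$, the conditional transform on $\mathcal G'$ is $e^{n\Lambda(a)+ns^2a^2/2}+O(e^{-c\lambda})$. On $\mathcal G$ we have $|e^{n\Lambda(a)}|\le e^{Cn|a|^2}$. So, if $c'$ is small, replacing $\mathcal G'$ by $\mathcal G$ in the expectation costs $O(e^{-cn\gamma^2})$. By Lemma 2(a), the transform of $T$ is then $e^{n(aX+s^2a^2/2)}+O(e^{-c\lambda})$.

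For $|a|>c'\gamma$, both transforms are at most $e^{-n\gamma|a|^2/6}$. Both laws have exponentially small mass outside a fixed interval. Apply (F). ∎

### 3.4. Paying no more than you must

**Theorem 2.** *Let $L=L_m$ satisfy $L/\log m\to\infty$ and $L/m\to0$. There are rules such that $\sup_{P\in\mathcal P}\Delta(P)\le e^{-L}$ for all large $m$ and, uniformly over $\mathcal P$,*
$$S^2=\sigma^2+\Big(\frac{3\kappa^2L}{2m}\Big)^{1/3}+o_P\big((L/m)^{1/3}\big).$$
*Moreover, $|S^2-\sigma^2|\le C(L/m)^{1/3}$ outside an event of probability at most $e^{-L}$.*

The proof of Theorem 1 suggests the design. For (3.1) to be nearly an equality, the log density of the reported variance should be a cubic. We give the variance such a density on purpose, and we add a matching quadratic term to the estimate.

*Proof.* Fix $\eta\in(0,1)$. Define $\varepsilon\to0$ by $m\varepsilon^3=\frac32(1+\eta)L$, and put
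$$\gamma=\varepsilon^{7/8},\qquad\alpha=\varepsilon^{1/4},\qquad\tau=\varepsilon^{-1/2}.$$
Call a quantity *negligible* if it is $O(e^{-KL})$ for every fixed $K$, uniformly over $\mathcal P$. Since $\log m=o(L)$, this includes $m^Ce^{-cm\varepsilon^p}$ for every fixed $p<3$.

*Step 1: three subsamples.* Use $m_0=\lceil m\varepsilon^{9/8}\rceil$ observations to form plug-in estimates $\tilde\nu,\tilde\sigma^2,\tilde\kappa$. All three are within $\gamma$ of their targets, except with probability $Ce^{-cm\varepsilon^{23/8}}$, which is negligible. Condition on a pilot sample for which this holds.

Define $n$ by $(1+\alpha)n=m-3m_0$, and put $\lambda=n\varepsilon^3$. Take a main sample of size $\operatorname{Poisson}(n)$ and an independent side sample of size $\operatorname{Poisson}(\alpha n)$. The probability of running out of observations is at most $e^{-cm\varepsilon^{9/4}}$, so we may argue as if the supply were unlimited. Whenever the rule is otherwise undefined, it reports $(0,1)$.

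Put $s^2=\tilde\sigma^2+2\gamma$ and apply Proposition 1 to the side sample. Since $\alpha n\gamma^3=n\varepsilon^{23/8}$, its error is negligible. We may therefore treat its output $T_2$ as exactly $N(X,s^2/(\alpha n))$, independent of the main sample.

*Step 2: the target.* Let $U$ have density proportional to $e^{-\lambda J(u)}$ on $[-1,2]$, where
$$J(u)=\tfrac16(u-1)^2(u+2).$$
Note that $J(-1)=J(2)=2/3$ and that $U\to1$ in probability. Let $\chi$ be the real cube root of $\tilde\kappa$. With $Z$ an independent standard normal, put
$$V^*=\sigma^2+3\eta\varepsilon+\chi^2\varepsilon U+(\tau/n)^{1/2}Z.$$
Let $\mathcal Q$ be the following sub-probability law on $\mathbb R^2$. The second coordinate is $V^*$, restricted to $V^*\ge\sigma_0^2/2$. Given $V^*$, the first coordinate is $N\big((1+\alpha)X,(V^*+\alpha s^2)/n\big)$. The missing mass is negligible.

From the main sample we will generate $(T_1,V)$ such that $(T_1+\alpha T_2,V)$ nearly has law $\mathcal Q$. For imaginary $a,b$, write
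$$\beta=b+a^2/2,\qquad R(\beta)=Ee^{n\beta\chi^2\varepsilon U},$$
$$M(a,b)=R(\beta)\exp\big[n\{aX+\beta(\sigma^2+3\eta\varepsilon)+\tau\beta^2/2\}\big].$$
If the restriction on $V^*$ is ignored, the transform of $\mathcal Q$ is $M(a,b)\,Ee^{na\alpha T_2}$. The unknowns enter $M$ only through $e^{n(aX+\beta\sigma^2)}$, which Lemma 2 estimates. We first match $M$ on the rectangle
$$\mathcal R=\{|a|\le\varepsilon^{1.35},\ |b|\le\varepsilon^{1.7}\}.$$

*Step 3: an identity for the cubic density.* We claim that, uniformly on $\mathcal R$,
$$Ee^{n\{-a\chi\varepsilon^2J'(U)+b\chi^2\varepsilon U\}}=R(\beta)\,e^{n(-\tilde\kappa a\beta+\tilde\kappa a^3/6)}+O\big(e^{-(2/3-o(1))\lambda}\big).\tag{3.9}$$
Put $t=a\chi/\varepsilon$. Since $J''(u)=u$ and $J'''=1$, Taylor's formula gives the exact identity
$$-\varepsilon^3J(u)-a\chi\varepsilon^2J'(u)+b\chi^2\varepsilon u=-\varepsilon^3J(u+t)+\beta\chi^2\varepsilon(u+t)-\tilde\kappa a\beta+\tilde\kappa a^3/6 .$$
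So the two main terms of (3.9) integrate the same entire function of $u$, over $[-1,2]$ and over $[-1,2]-t$ respectively. They differ by integrals over two vertical segments of length $|t|=o(1)$.

On these segments $J=2/3+o(1)$. The other two terms on the left have real part $O(|a|\varepsilon^2+|a||b|)=o(\varepsilon^3)$. The normalizing integral of the density of $U$ is at least $c\lambda^{-1/2}$. This proves (3.9).

*Step 4: the remaining noise.* Apply Lemma 2 to the main sample. All derivatives of $\Lambda$ below are taken at the origin. Let $\mathcal G'$ be the part of $\mathcal G$ on which
$$|\Lambda_{aa}+\Lambda_\beta|\le\varepsilon^{9/8},\qquad|\Lambda_{a\beta}+\tilde\kappa|\le2\gamma .$$
Its complement has probability at most $Ce^{-cn\varepsilon^{9/4}}$. On $\mathcal G'$, Taylor expansion gives
$$\begin{aligned}\Lambda(a,\beta)+3\eta\varepsilon\beta+\tfrac12\tau\beta^2={}&a\Lambda_a+b(\Lambda_\beta+3\eta\varepsilon)+\big(-\tilde\kappa a\beta+\tfrac16\tilde\kappa a^3\big)\\&+\big(\tfrac12\eta\varepsilon a^2+\tfrac14\tau b^2\big)+G_0(a)+G_1(a,b),\end{aligned}\tag{3.10}$$
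where
$$G_0=\tfrac12\eta\varepsilon a^2+\tfrac16(\Lambda_{aaa}-\tilde\kappa)a^3,$$
$$G_1=\tfrac12\eta\varepsilon a^2+\tau\big(\tfrac12\beta^2-\tfrac14b^2\big)+\tfrac12(\Lambda_{aa}+\Lambda_\beta)a^2+(\Lambda_{a\beta}+\tilde\kappa)a\beta+O(|\beta|^2+|a|^4).$$

Lemma 1 applies to $\varepsilon^{-3}G_0(\varepsilon A)$ with parameter $\lambda$, and yields a variable $W_0$. On $\mathcal R$, the transform of $\varepsilon^2W_0$ is within $(\varepsilon^{0.35}/c)^{c\lambda}$ of $e^{nG_0}$. This is negligible because $\varepsilon\to0$.

Next, uniformly on the complex unit ball,
$$\varepsilon^{-5/2}G_1(\varepsilon^{3/4}A,\varepsilon^{3/2}B)=\tfrac12\eta A^2+\tfrac12(B+A^2/2)^2-\tfrac14B^2+o(1).$$
The Hessian at zero tends to $\operatorname{diag}(\eta,1/2)$. So Lemma 1 applies with parameter $n\varepsilon^{5/2}$, and yields $(W_1,W_2)$. On $\mathcal R$ both $A$ and $B$ tend to zero. The transform of $(\varepsilon^{7/4}W_1,\varepsilon W_2)$ is therefore within $e^{-cn\varepsilon^{5/2}}$ of $e^{nG_1}$ there, which is again negligible.

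Given the data, draw $U$, $W_0$, $(W_1,W_2)$ and standard normals $Z_1,Z_2$ independently. On $\mathcal G'$ set
$$\begin{aligned}T_1&=\Lambda_a-\tfrac12\chi\varepsilon^2(U^2-1)+\varepsilon^2W_0+\varepsilon^{7/4}W_1+(\eta\varepsilon/n)^{1/2}Z_1,\\V&=\Lambda_\beta+3\eta\varepsilon+\chi^2\varepsilon U+\varepsilon W_2+(\tau/2n)^{1/2}Z_2.\end{aligned}$$
Off $\mathcal G'$, keep only the terms in $Z_1$ and $Z_2$.

Transforms of probability laws have modulus at most one, so the errors of the factors add, up to a constant. By (3.9) and (3.10), on $\mathcal G'$ and $\mathcal R$ the conditional transform of $(T_1,V)$ is
$$R(\beta)\,e^{n(3\eta\varepsilon\beta+\tau\beta^2/2)}\,e^{n\Lambda(a,\beta)}+O\big(e^{-(2/3-o(1))\lambda}\big).$$
On all of $\mathcal G$, each of the three factors has modulus at most $e^{Cn(|a|^2+|b|^2)}\le e^{Cn\varepsilon^{2.7}}$. Replacing $\mathcal G'$ by $\mathcal G$ in the expectation thus has negligible cost. Lemma 2(a) now gives
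$$Ee^{n(aT_1+bV)}=M(a,b)+O\big(e^{-(2/3-o(1))\lambda}\big)\qquad\text{on }\mathcal R.\tag{3.11}$$

*Step 5: high frequencies.* Because of $T_2$ and $Z_2$, the transform of $(T_1+\alpha T_2,V)$ is bounded by $\exp\{-n(\alpha s^2|a|^2/2+\tau|b|^2/4)\}$. Its $L^2$ norm outside $\mathcal R$ is negligible, since $\alpha\varepsilon^{2.7}=\varepsilon^{2.95}$ and $\tau\varepsilon^{3.4}=\varepsilon^{2.9}$. This is the purpose of the side sample.

For $\mathcal Q$, fix $a$ and use Plancherel's theorem in the second coordinate. If $|a|>\varepsilon^{1.35}$, the restriction on $V^*$ bounds the $L^2(db)$ norm of the transform by $m^Ce^{-n\sigma_0^2|a|^2/4}$. These values of $a$ contribute negligibly.

Now let $|a|\le\varepsilon^{1.35}$. At $v<\sigma_0^2/2$, the density of $V^*$ is at most $m^Ce^{-cn(\sigma^2-v)^2/\tau}$. This is negligible in $L^2(dv)$ even after multiplication by $e^{-n|a|^2v/2}$. So we may drop the restriction and use the transform $M(a,b)Ee^{na\alpha T_2}$. Since $\sigma^2\ge\sigma_0^2$, we have $|M(a,b)|\le e^{-n\tau|b|^2/2}$ for these $a$. The region $|b|>\varepsilon^{1.7}$ therefore contributes negligibly as well.

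Both laws have negligible mass outside a fixed bounded set. By (3.11) and (F), the law of $(T_1+\alpha T_2,V)$ is within
$$e^{-(2/3-o(1))\lambda}=e^{-(1+\eta-o(1))L}$$
of $\mathcal Q$ in total variation.

*Step 6: the report.* Release
$$T=\frac{T_1+\alpha T_2}{1+\alpha},\qquad S^2=\frac{m\,\{\max(V,\sigma_0^2/2)+\alpha s^2\}}{n(1+\alpha)^2}.$$
Under $\mathcal Q$, normalized to have mass one, this report satisfies (1.1) exactly. Mixing over the pilot sample preserves (1.1). Hence $\sup_{\mathcal P}\Delta\le e^{-L}$ for large $m$.

Both $m/\{n(1+\alpha)\}-1$ and $\alpha(s^2-\sigma^2)$ are $O(\varepsilon^{9/8})$. Also $(\tau/n)^{1/2}|Z|\le\varepsilon^{9/8}$ except with negligible probability. Under the target law, therefore,
$$S^2=\sigma^2+\{|\kappa|^{2/3}U+3\eta+o(1)\}\,\varepsilon$$
except with negligible probability. Here $|U|\le2$ and $U\to1$ in probability. The total variation bound transfers these conclusions to the actual report. Letting $\eta$ decrease to zero sufficiently slowly with $m$ completes the proof. ∎

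### 3.5. From one laboratory to a database

Suppose $r=r_m$ laboratories have independent samples and independently apply the same rule. The defect of the database is
$$\Delta^{(r)}=\sup_{P_1,\dots,P_r\in\mathcal P}\mathrm{TV}\Big(\bigotimes_{i=1}^r\mathcal L_{P_i},\ \bigotimes_{i=1}^r\mathcal L^\circ_{P_i}\Big).$$

**Theorem 3.** *For parts (i) and (ii), suppose $\log r/\log m\to\infty$ and $\log r/m\to0$.*

*(i) There are rules with $\Delta^{(r)}\le1/m$ for large $m$ whose $S^2$ equals (1.2) up to $o_P\{(\log r/m)^{1/3}\}$, uniformly over $\mathcal P$.*

*(ii) If $\Delta^{(r)}\le1/2$ for large $m$, then at every interior $P$ with $\kappa\ne0$, and for every $\eta\in(0,1)$,*
$$\Pr\Big\{S^2>\sigma^2+(1-\eta)\Big(\frac{3\kappa^2\log r}{2m}\Big)^{1/3}\Big\}\to1 .$$

*(iii) Let $r_m$ be any sequence, and suppose $\mathcal P$ contains an interior law with $\kappa\ne0$. Rules with $\Delta^{(r)}\to0$ and $S^2\to\sigma^2$ in probability at every $P\in\mathcal P$ exist if and only if $\log r=o(m)$.*

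*Proof.* For (i), use $\Delta^{(r)}\le r\sup_{\mathcal P}\Delta$ and Theorem 2 with $L=\log r+\log m$.

For (ii), take all the $P_i$ equal. Hellinger affinity is multiplicative and is at least one minus total variation. So $(1-H^2/2)^r\ge1/2$, and hence $H^2\le2/r$ throughout $\mathcal P$. Small tilts of an interior law belong to $\mathcal P$. Apply Theorem 1 with $L=\log(r/2)$ and with $\eta/2$ in place of $\eta$.

For sufficiency in (iii), use Theorem 2 with $L=\log r+(\log m)^2$. For necessity, suppose $\log r\ge c'm$ along a subsequence. Then Theorem 1 applies along it with $L$ a small multiple of $m$. At an interior law with $\kappa\ne0$, the excess $S^2-\sigma^2$ therefore exceeds a positive constant with probability tending to one. ∎

**What the analyst receives.** Let $(P_1,\dots,P_r)$ follow any scientific model, with any dependence between laboratories. In (i), the joint law of the $P_i$ and the reports is within $1/m$ of a law under which
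$$T_i=X_i+S_iZ_i/\sqrt m .$$
Here the $Z_i$ are independent standard normals, independent of all the $P_i$ and $S_i$. Every guarantee on level, coverage or false discovery rate for normal means with known variances therefore holds up to $1/m$. The preprocessors need to know only the number of laboratories.

**Removing the nuisance.** In general, $S_i$ may carry information about $X_i$. An analyst who models them as independent is making a further assumption. With additive errors, the preprocessor can avoid creating such dependence.

Suppose $Y_j=X+e_j$, with $X\in\mathbb R$ unrestricted. Suppose the errors have an unknown law with mean zero, $|e_j|\le1/2$ and variance at least $\sigma_0^2$. Conditionally on $Y_1$, apply Theorem 2 to the $m-1$ differences $Y_j-Y_1$, and add $Y_1$ to the estimate. The law of the reported standard error is then free of $X$. Up to the defect, the unknown error law affects the report only through that standard error. This gives a conditional version of the partial pivot sought by Blocker and Meng, for an infinite-dimensional nuisance.

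## 4. Looking back and ahead

### 4.1. What the law says about multiphase inference

Theorem 1 allows the laboratory to know the family (2.2), whereas Theorem 2 assumes only membership in $\mathcal P$. Since the two agree, ignorance of the error distribution costs nothing to this order. The whole second term in (1.2) comes from the required form of the report.

That term is governed by $\kappa$, the rate at which precision changes along the least favorable direction. For a mean, the relative increase in variance is $\{3(\text{skewness})^2\log r/(2m)\}^{1/3}$. For Bernoulli data, the relative increase is the same on the probability and log odds scales, while $\kappa=0$ on the arcsine scale. In this sense variance stabilization removes the leading cost of normal reporting.

### 4.2. What remains open

When $\kappa=0$, we have shown only that an excess of $o\{(\log r/m)^{1/3}\}$ suffices. Its exact order is unknown. We have also not found the sharp price for polynomially many laboratories, for vector estimands or for unbounded features.

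Our rule is not designed for routine use. It matches many moments, and the proof gives only slow convergence to the constant in (1.2). Theorem 1 supplies the benchmark for simpler rules.
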